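# Earliest arrival with aggregate arc capacities costs a logarithmic factor

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a bridge network, the capacity of an arc limits the total flow that is on it at one time. We ask how well one fractional flow can compete with the maximum flows for all deadlines up to T, when transit times are positive integers. We show that the worst-case loss in value is a factor of (1 + o(1)) ln T. If the flow may be late by a factor of 1 + ε, the worst-case loss over all networks and horizons is (1 + o(1)) ln(1/ε) as ε → 0. Both lower bounds hold in planar acyclic networks with unit capacities, one source and one sink. For n-node networks that are acyclic or permit waiting, with parallel arcs allowed, the worst-case loss at exact deadlines is ln n + ln ln n + O(1).

**Keywords:** Network flows; Earliest arrival flows; Lower bounds; Linear programming

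## 1. Introduction

We study dynamic networks with aggregate arc capacities. Such a network is a directed graph on n nodes, possibly with parallel arcs. Every arc e has a finite capacity u_e ≥ 0 and an integral transit time τ_e ≥ 1. Some nodes are sources and some other nodes are sinks. No arc enters a source or leaves a sink. Each terminal x has a supply or demand d_x, which we treat as an upper bound and which may be infinite.

In the classical *highway* model, u_e bounds the flow entering e in one time step. In the *bridge* model of Melkonian [9], it bounds all the flow present on e. Melkonian proved that feasibility for a given horizon is weakly NP-hard, and formulated it as a linear program. He chose the objective function to serve a secondary goal, that of making the flow arrive early. We determine how far this goal can be met by any method.

Let A_f(θ) be the amount that a flow f delivers by time θ, and let F(θ) be the maximum of A_f(θ) over all flows. For ε ≥ 0, the *arrival factor* β_ε(T) of a network is the least β ≥ 1 for which a single flow f satisfies

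$$A_f((1+\varepsilon)\theta)\ \ge\ F(\theta)/\beta\qquad\text{for }\theta=0,1,\dots,T. \tag{1}$$

Thus β_0(T) = 1 means that an earliest arrival flow exists. In an evacuation, the arrival factor is the price of not knowing the deadline.

For highway networks this price is known. Gale [5] showed that earliest arrival flows exist for one source and one sink, and the work of Minieka [10] extends this to several sources. For several sinks, Groß, Kappmeier, Schmidt and Schmidt [6] proved that the worst-case loss in value is exactly 2. Theirs is the closest result to ours. Approximation in time was studied by Fleischer and Skutella [4], and by Baumann and Köhler [1] for flow-dependent transit times.

For bridges, Dressler and Skutella [2] gave an approximation scheme for a single horizon, and Hamacher and Kinscherff [7] proved that the integral problem is strongly NP-hard. We know of no published bounds on the arrival factor of bridge networks. Our results are as follows.

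| Parameter | Upper bound | Lower bound for some network |
|---|---|---|
| horizon T, with ε = 0 | ln T + ln ln T + O(1) | ln T − O(√(ln T)) |
| delay ε → 0, with T unrestricted | ln(1/ε) + 3 ln ln(1/ε) + O(1) | ln(1/ε) − O(√(ln(1/ε))) |
| n ≥ 3 nodes, with ε = 0 and T unrestricted | ln n + ln ln n + 6 | ln n + ln ln n − 2 |

The upper bound in the last row assumes that the network is acyclic or that flow may wait at nodes. The other five bounds hold both with and without waiting. The upper bounds allow any number of terminals, while the lower bounds use one source and one sink. For comparison, the reduction heuristic of [9] can lose a factor arbitrarily close to 1/ε in the second row.

Section 2 describes the conflict between deadlines. The upper bounds are derived in section 3, and the networks for the lower bounds are built in section 4. Section 5 treats the reduction heuristic and mixed networks.

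## 2. Difficulties of arriving early

The time-expanded network has a node (v, k) for every node v and integer k ≥ 0. An arc e from v to v′ has copies (e, k) from (v, k) to (v′, k + τ_e). The model of [9] has no waiting. When we permit waiting, we add uncapacitated arcs from (v, k) to (v, k + 1).

A *route* is a path from a copy of a source to a copy of a sink. A *flow* f assigns amounts f_P ≥ 0 to finitely many routes P. The amount starting or ending at a terminal x must be at most d_x. The amounts f(e, k) on the arc copies must satisfy the *window constraints*

$$\sum_{k=\alpha}^{\alpha+\tau_e-1} f(e,k)\ \le\ u_e\qquad\text{for every arc } e \text{ and integer } \alpha\ge0. \tag{2}$$

Consider a path s → a₀ → b₀ → a₁ → b₁ → t with transit times 1, 2, 1, 2, 1. Add arcs s → a₁ and b₀ → t of transit time 5, and give every arc capacity 1. The first path delivers one unit by time 7. The other two s–t paths are arc-disjoint and deliver two units by time 8.

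Flow that arrives by time 8 can enter a₀ → b₀ only at times 1 and 2. It can enter a₁ → b₁ only at times 4 and 5. By (2), each of these two arcs carries at most one unit of such flow. Flow that arrives by time 7 needs both arcs. Hence A_f(7) + A_f(8) ≤ 2, and β_0(8) ≥ 3/2.

In particular, a flow that meets a demand of 2 by time 8 delivers nothing earlier, whatever objective function is used to select it. This is why (1) does not ask for the full demand at time T.

An obvious compromise is to average maximum flows for the deadlines at which F doubles. Its guarantee depends on the range of the capacities. The bounds of the next section do not.

## 3. Bounding the arrival factor by linear programming

Once the values F(θ) are known, maximizing 1/β subject to (1) is a linear program on the time-expanded network. A best flow can therefore be found in pseudopolynomial time. We bound its quality through the dual.

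Only times up to (1 + ε)T matter. The *constraints* are the windows starting in this range and the finite terminal bounds. Let u_C be the right-hand side of constraint C. Give every constraint a weight w_C ≥ 0, and put U = Σ_C u_C w_C.

Let w(e, k) be the total weight of the windows of e that contain time k. The weight w(P) of a route is the sum of the weights of its arc copies and of its two terminals. Waiting arcs and unbounded terminals have weight zero.

For λ > 0, let θ(λ) be the largest θ ∈ {0, …, T} such that every route arriving by time (1 + ε)θ has weight at least λ. It exists because no route arrives at time 0.

**Lemma 1.** *Let β ≥ 1. If every choice of weights satisfies*

$$\int_0^\infty F(\theta(\lambda))\,d\lambda\ \le\ \beta U, \tag{3}$$

*then β_ε(T) ≤ β.*

**Proof:** Put Δ_θ = F(θ) − F(θ − 1) for θ = 1, …, T. Consider the vectors x obtained by distributing, for every θ, the amount Δ_θ over the routes that arrive by time (1 + ε)θ. They form a nonempty polytope. If one of them loads every constraint C by at most βu_C, then x/β is a flow satisfying (1).

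Otherwise, Farkas' lemma gives nonnegative weights with Σ_P x_P w(P) > βU for all x in the polytope. Choose x to put each positive Δ_θ on a lightest eligible route, and call the weight of that route W_θ. Then W_θ ≥ λ exactly when θ ≤ θ(λ). Since F(0) = 0,

$$\beta U<\sum_\theta\Delta_\theta W_\theta=\int_0^\infty\sum_{\theta\le\theta(\lambda)}\Delta_\theta\,d\lambda=\int_0^\infty F(\theta(\lambda))\,d\lambda .$$

This contradicts (3). ∎

To verify (3), we group the constraints into *blocks*. The windows of an arc e that have the same value of ⌊α/τ_e⌋ form one block. Each terminal bound is a block by itself. Let u_B be the common right-hand side in block B and w_B its total weight, so that U = Σ_B u_B w_B.

A route *meets* B if it contributes to a constraint in B. Let w_B(P) be the part of w(P) that comes from B. We use three facts.

* **(a)** An arc copy receives weight from at most two blocks, and at most w_B from block B.
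* **(b)** In any flow, at most 2u_B units meet B. Indeed, two windows cover all the entry times of a block of windows.
* **(c)** Any flow satisfies Σ_P f_P w_B(P) ≤ u_B w_B. This is the weighted sum of the constraints in B.

Fix parameters r > 1 and 0 < c < 1. At level λ, a block is *light* if w_B < cλ/r, *heavy* if w_B > λ, and *medium* otherwise. A similar truncation from both sides underlies the bounds of Embrechts and Puccetti [3] for sums of dependent random variables. Define

$$X(\lambda)=\sum_{B\text{ heavy}}2u_B,\qquad Y(\lambda)=\frac1\lambda\sum_{B\text{ medium}}u_Bw_B .$$

Block B is heavy for λ < w_B and medium for w_B ≤ λ ≤ rw_B/c. Therefore

$$\int_0^\infty X(\lambda)\,d\lambda=2U,\qquad \int_0^\infty Y(\lambda)\,d\lambda=U\ln(r/c). \tag{4}$$

**Theorem 1.** *With or without waiting, every bridge network has β_0(T) ≤ ln T + ln ln T + O(1) for T ≥ 2. If n ≥ 3 and the network is acyclic or permits waiting, then β_0(T) ≤ ln n + ln ln n + 6 for every T.*

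**Proof:** Suppose that, for every θ ≤ T, the value F(θ) is attained on routes that arrive by θ and contain at most h arc copies. Put r = 2h + 2.

Fix λ and take such a flow for θ(λ). Each of its routes has weight at least λ. By (a), light blocks contribute at most cλ to this weight. Thus a route that meets no heavy block receives at least (1 − c)λ from medium blocks. Facts (b) and (c) give

$$F(\theta(\lambda))\le X(\lambda)+\frac{Y(\lambda)}{1-c}.$$

Choose c = 1/(1 + ln r). By (4) and Lemma 1,

$$\beta_0(T)\le 2+\Big(1+\frac1{\ln r}\Big)\big(\ln r+\ln(1+\ln r)\big)\le \ln r+\ln(1+\ln r)+4 .$$

We may always take h = T, which proves the first claim. In an acyclic network we may take h = n − 1. The same holds with waiting, since replacing a cycle by waiting increases no load. Then r = 2n. The second claim follows from 1 + ln(2n) ≤ 3 ln n for n ≥ 3, and ln 6 < 2. ∎

When a delay is allowed, the number of arcs on a route ceases to matter. We average a flow over its possible delays, a device used in [4]. This spreads the flow on short arcs almost evenly, and a route has few long arcs. The short arcs are then accounted for by node potentials.

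**Theorem 2.** *Let 0 < ε ≤ 1 and r = 2/ε + 2. With or without waiting, every bridge network and every T satisfy*

$$\beta_\varepsilon(T)\le 2+\Big(1+\frac2{\ln r}\Big)\big(\ln r+3\ln(2+\ln r)\big). \tag{5}$$

*As ε → 0, this bound is ln(1/ε) + 3 ln ln(1/ε) + O(1).*

**Proof:** Fix the weights and put c = 1/(2 + ln r). Let π(z) be the least weight of a path from a copy of a source to the time-expanded node z, counting the weight of the source. To each arc copy (e, k) whose tail z is reachable, assign the interval

$$I(e,k)=[\pi(z),\ \pi(z)+w(e,k)].$$

Writing |·| for length, define

$$Z(\lambda)=\frac1\lambda\sum_{(e,k)}\frac{2u_e}{\tau_e}\,\big|I(e,k)\cap[c\lambda,\lambda]\big| .$$

A point y > 0 lies in [cλ, λ] exactly when y ≤ λ ≤ y/c. The integral of 1/λ over this range is ln(1/c). Each window of e contains τ_e times, so

$$\int_0^\infty Z(\lambda)\,d\lambda=\ln(1/c)\sum_{(e,k)}\frac{2u_e}{\tau_e}\,w(e,k)\le 2U\ln(1/c). \tag{6}$$

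Now fix λ, and put θ = θ(λ) and D = ⌊εθ⌋ + 1. Take a flow of value F(θ) that ends by time θ. Let f be the average of its copies delayed by 0, 1, …, D − 1 steps. Then f is a flow of value F(θ) that ends by time (1 + ε)θ.

Call e *short* if τ_e ≤ D, and *long* otherwise. Any D consecutive times are covered by ⌈D/τ_e⌉ windows. Hence on a short arc

$$f(e,k)\le \frac{u_e\lceil D/\tau_e\rceil}{D}\le\frac{2u_e}{\tau_e}. \tag{7}$$

A route of f spends at most θ steps on arcs, so it crosses long arcs at most 1/ε times.

Let P be a route of f with nodes z_0, …, z_m and terminal weights w_s and w_t. We have π(z_0) ≤ w_s. Along each arc of P, the potential grows by at most the weight of that arc. Also π(z_m) + w_t ≥ λ, because the left side is the weight of a route that arrives when P does.

The function φ(y) = min{λ, max{cλ, y}} is nondecreasing and 1-Lipschitz. Telescoping along P gives

$$(1-c)\lambda=\varphi(\pi(z_m)+w_t)-\varphi(0)\le w_s+w_t+\sum_{(e,k)\in P}\big|I(e,k)\cap[c\lambda,\lambda]\big| .$$

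Bound the term of each long arc by w(e, k). By (a) and the choice of r, light blocks contribute at most cλ to the long arcs and terminals together. So if P meets no heavy block, then

$$(1-2c)\lambda\le\sum_{B\text{ medium}}w_B(P)+\sum_{\substack{(e,k)\in P\\ e\text{ short}}}\big|I(e,k)\cap[c\lambda,\lambda]\big| .$$

Multiply by f_P and sum over these routes. With (b), (c) and (7), we obtain

$$F(\theta(\lambda))\le X(\lambda)+\frac{Y(\lambda)+Z(\lambda)}{1-2c}.$$

By (4) and (6), condition (3) holds with β = 2 + (ln r + 3 ln(1/c))/(1 − 2c). This is the right side of (5). ∎

## 4. Tightness of the bounds

Both constructions have one source and one sink, with unlimited supply and demand. As in the hardness proof of [9], certain arcs are so long that their capacity can be used only once. We arrange that earlier routes consume more of this capacity. All arguments in this section apply with and without waiting.

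**Lemma 2.** *Give every route P a cost m(P) ≥ 0, and suppose that Σ_P f_P m(P) ≤ V for every flow that ends by time T. Let θ_1, …, θ_S ∈ {0, …, T} and 0 ≤ m_0 ≤ m_1 ≤ … ≤ m_S. If every route arriving by θ_g costs at least m_g, then*

$$V\,\beta_0(T)\ \ge\ \sum_{g=1}^S(m_g-m_{g-1})\,F(\theta_g).$$

**Proof:** For a route P, add up m_g − m_{g−1} over those g for which P arrives by θ_g. If g* is the largest such index, the sum is at most m_{g*} ≤ m(P). Hence Σ_g (m_g − m_{g−1}) A_f(θ_g) ≤ V for every flow f. Now apply (1). ∎

### 4.1 The horizon and the delay

We extend the example of section 2 to a long line with an entry and an exit at every position. To keep the horizon small, a few deadlines must distinguish a wide range of route costs. Digit sums achieve this.

Fix integers R, q ≥ 2, and let σ(i) be the sum of the digits of i in base R. Put

$$K=R^q,\qquad S=q(R-1),\qquad T_0=K(S+2)+S+1 .$$

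The nodes are s, t, and a_i, b_i for 0 ≤ i < K. Note that 0 ≤ σ(i) ≤ S in this range. All capacities are 1, and the arcs are as follows.

| Arc | Transit time |
|---|---|
| main arc a_i → b_i | S + 1 |
| link b_i → a_{i+1}, for i < K − 1 | 1 |
| entry s → a_i | 1 + i(S + 2) + σ(i) |
| exit b_j → t | 1 + (K − 1 − j)(S + 2) + S − σ(j) |

The network is acyclic. Drawing s above the line and t below it shows that it is planar.

Its s–t paths are the paths P_{ij}, for i ≤ j, that enter at a_i and leave at b_j. The path P_{ij} has j − i + 1 main arcs, and its transit time is

$$\tau(P_{ij})=T_0-\big(\sigma(j)-\sigma(i)\big). \tag{8}$$

**Theorem 3.** *This network has β_0(T_0) ≥ q(ln R − 2). Consequently, among planar acyclic networks with unit capacities, one source and one sink:*

1. *for every sufficiently large T, some network has β_0(T) ≥ ln T − O(√(ln T));*
2. *for every sufficiently small ε > 0, some network and horizon have β_ε(T) ≥ ln(1/ε) − O(√(ln(1/ε))).*

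**Proof:** Let the cost of a route be its number of main arcs.

*The total cost is at most K.* No route reaches a_i before time 1 + i(S + 2). Every path from a_i to t takes at least (K − i)(S + 2) steps. So a route arriving by T_0 can enter a_i → b_i only at the times

$$1+i(S+2),\ \dots,\ S+1+i(S+2).$$

These times form one window. Each main arc therefore carries at most one unit in total, and we may take V = K.

*Early routes are costly.* Every g ∈ {1, …, S} can be written uniquely as g = p(R − 1) + ℓ − 1, with 0 ≤ p < q and 2 ≤ ℓ ≤ R. Put

$$\theta_g=T_0-g,\qquad m_g=\ell R^p,\qquad m_0=1 .$$

Then m_g − m_{g−1} = R^p.

If a route along P_{ij} arrives by θ_g, then σ(j) − σ(i) ≥ g by (8). Carries only reduce a digit sum, so σ(j) ≤ σ(i) + σ(j − i). Hence σ(j − i) ≥ g. The smallest number with digit sum at least g is ℓR^p − 1, whose digits are ℓ − 1 followed by p copies of R − 1. Thus the route has j − i + 1 ≥ m_g main arcs.

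*Each deadline admits a large flow.* For 0 ≤ y < K/R^{p+1} and 0 ≤ z < ⌊R/ℓ⌋, take

$$i=yR^{p+1}+z\ell R^p,\qquad j=i+\ell R^p-1 .$$

In passing from i to j, the lowest p digits change from 0 to R − 1. The next digit grows by ℓ − 1, and the others stay the same. So σ(j) − σ(i) = g, and P_{ij} has transit time θ_g. These paths are arc-disjoint. Sending one unit along each of them at time 0 gives

$$F(\theta_g)\ge \frac{K}{R^{p+1}}\Big\lfloor\frac R\ell\Big\rfloor .$$

Lemma 2 now yields

$$\beta_0(T_0)\ge\frac qR\sum_{\ell=2}^R\Big\lfloor\frac R\ell\Big\rfloor\ge q(\ln R-2).$$

For claim 1, choose q = ⌈√(ln T)⌉ and R = ⌊(T/(2q))^{1/(q+1)}⌋. Both are at least 2 for large T. Since S + 2 ≤ qR, we have T_0 ≤ 2qR^{q+1} ≤ T. Therefore

$$\beta_0(T)\ge\beta_0(T_0)\ge\frac{q}{q+1}\ln\frac{T}{2q}-3q=\ln T-O(\sqrt{\ln T}).$$

For claim 2, take T = ⌈1/ε⌉ − 1. Then (1 + ε)θ < θ + 1 for every θ ≤ T, so β_ε(T) = β_0(T). ∎

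Claim 2 survives any refinement of the time steps. Multiply the transit times and the horizon by a positive integer μ. A route arriving by (1 + ε)μθ_g arrives before μ(θ_g + 1) ≤ μT_0. It therefore follows a path of original transit time at most θ_g. The entry times of such routes to a main arc differ by at most μS, so they still fit in one window, and the same count applies.

### 4.2 The number of nodes

To obtain the term ln ln n, we need dependent uniform random variables whose reciprocals always have a large sum. This question arises in statistics when p-values are combined by their harmonic mean, and Vovk and Wang [11] determined the exact constant there. We give a short explicit construction that suffices for us. Its first part is the standard extremal example for the test of Hommel [8].

Write H_j = 1 + 1/2 + … + 1/j. For n ≥ 3, put

$$h=n-1,\qquad M=\lfloor h/2\rfloor,\qquad L=H_M+\ln(1+H_M/2).$$

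We have L > 1. Since H_M ≥ ln(M + 1) ≥ ln(n/2), we also have

$$L\ge\ln n+\ln\ln n-\ln4 . \tag{9}$$

**Lemma 3.** *There are random variables ξ_1, …, ξ_h, each uniform on (0, 1], that always satisfy Σ_i 1/ξ_i ≥ hL.*

**Proof:** Put κ = M/H_M, so that 1 ≤ κ ≤ M. Form a random list of h numbers in three parts.

1. Choose J ∈ {1, …, M} with Pr[J = j] = 1/(jH_M). Then choose z uniformly in ((J − 1)/H_M, J/H_M], and take J copies of z.
2. Choose η uniformly in (0, 1]. Take κ + η + i for i = 0, …, h − M − 1.
3. Take M − J copies of an independent uniform number in (κ + h − M, h]. This part is empty if M = 1.

The expected number of entries per unit length is 1 throughout (0, h]. For part 1, which covers (0, κ], this density is j · (1/(jH_M)) · H_M = 1 on the j-th interval. For part 2, which covers (κ, κ + h − M], it is immediate. For part 3 it follows from E[J] = κ.

Shuffle the list uniformly and divide its entries by h. Each resulting entry ξ_i is then uniform on (0, 1].

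Before the division, the reciprocals in part 1 sum to J/z ≥ H_M. Those in part 2 sum to at least

$$\sum_{i=1}^{h-M}\frac1{\kappa+i}\ge\ln\Big(1+\frac{h-M}{\kappa+1}\Big)\ge\ln(1+H_M/2),$$

because h − M ≥ M and κ + 1 ≤ 2κ. ∎

The network is a chain of parallel arcs, the same shape as in the reduction of [9]. Let Q be a large integer, and put

$$\Gamma=\lfloor hL\rfloor,\qquad N=\Gamma Q,\qquad \Lambda=(h+1)N+1,\qquad T=h\Lambda .$$

The nodes are s = v_0, v_1, …, v_h = t. Layer i consists of N arcs from v_{i−1} to v_i, with *ranks* 1, …, N. An arc of rank j has transit time Λ − j. Its capacity is u_j = 1/j − 1/(j + 1) for j < N, and u_N = 1/N.

**Theorem 4.** *For every n ≥ 3 and sufficiently large Q, this acyclic n-node network has β_0(T) ≥ ln n + ln ln n − 2.*

**Proof:** Let the cost of a route be the sum of its ranks. A path of cost m has transit time T − m.

A route arriving by T enters layer i between times (i − 1)(Λ − N) and (i − 1)(Λ − N) + hN. Every transit time is at least hN + 1, so these entry times fit in one window. The total cost of a flow ending by T is therefore at most

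$$V=h\sum_{j=1}^N j\,u_j=hH_N .$$

Fix k ∈ {1, …, Q}. With the variables of Lemma 3, consider the random path that uses rank min{N, ⌊k/ξ_i⌋} in layer i. Send 1/k units at time 0, split according to the distribution of this path.

Arcs of rank below k are unused. An arc of rank j with k ≤ j < N receives (1/k)(k/j − k/(j + 1)) = u_j. An arc of rank N receives (1/k)(k/N) = u_N. Thus the flow is feasible.

If the random path uses rank N, its cost is at least N ≥ kΓ. Otherwise its cost is at least khL − h, which is at least (k − 1)Γ because hL ≥ Γ ≥ h. Hence

$$F\big(T-(k-1)\Gamma\big)\ge 1/k .$$

Apply Lemma 2 with m_0 = 0, and with m_g = gΓ and θ_g = T − gΓ for g = 1, …, Q − 1. It gives

$$\beta_0(T)\ge\frac\Gamma h\cdot\frac{H_Q-1}{H_{\Gamma Q}} .$$

As Q → ∞, the right side tends to Γ/h ≥ L − 1/2. By (9), this exceeds ln n + ln ln n − 2. ∎

## 5. Concluding remarks

### 5.1 The reduction heuristic

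The heuristic of [9] replaces each bridge by a highway of capacity u_e/τ_e. With one source and one sink, we can then take an earliest arrival flow in the highway network. For 0 < ε ≤ 1, this flow satisfies (1) with β = 1/ε.

To see this, note that a bridge flow ending by θ sends at most u_e⌊θ/τ_e⌋ units through e in total. Its average over D > εθ delays, as in Theorem 2, has f(e, k) ≤ u_e/(ετ_e). So εf is a highway flow that delivers εF(θ) by time (1 + ε)θ.

The heuristic has no better guarantee. On a single arc of capacity 1 and transit time τ, we have F(τ) = 1. The heuristic delivers only (⌊ετ⌋ + 1)/τ by time (1 + ε)τ, which tends to ε as τ grows. Theorems 2 and 3 show that its factor 1/ε can be lowered to (1 + o(1)) ln(1/ε), and no further. Our method for finding the better flow is pseudopolynomial.

### 5.2 Mixed networks

Suppose, as proposed in [9], that an arc may have a bridge capacity, a highway capacity u′_e, or both. Theorem 2 remains true.

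In its proof, give each highway constraint f(e, k) ≤ u′_e a weight w′(e, k). Include it in U and in the weights of paths, but in no block. The equalities (4) become upper bounds. Append to I(e, k) an interval I′(e, k) of length w′(e, k), and add u′_e |I′(e, k) ∩ [cλ, λ]|/λ to Z(λ). The integral of Z is still at most 2U ln(1/c). The new terms are handled like those of short arcs, with the highway constraint in place of (7).

The same proof also applies with ε = 0, D = 1 and r = 2b + 2, if every route arriving by T crosses bridges at most b times. For b ≥ 2 it gives β_0(T) ≤ ln b + 3 ln ln b + O(1), however large the highway part is. Theorem 4 shows that the leading term is best possible.

One case is not settled here. For networks that have cycles and forbid waiting, our bounds in T and ε hold, but we have not proved an upper bound in terms of n alone.

## References

[1] N. Baumann, E. Köhler, Approximating earliest arrival flows with flow-dependent transit times, *Discrete Applied Mathematics* 155 (2007) 161–171.

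[2] D. Dressler, M. Skutella, An FPTAS for flows over time with aggregate arc capacities, in: *Approximation and Online Algorithms (WAOA 2010)*, Springer, 2011.

[3] P. Embrechts, G. Puccetti, Bounds for functions of dependent risks, *Finance and Stochastics* 10 (2006) 341–352.

[4] L. Fleischer, M. Skutella, Quickest flows over time, *SIAM Journal on Computing* 36 (2007) 1600–1630.

[5] D. Gale, Transient flows in networks, *Michigan Mathematical Journal* 6 (1959) 59–63.

[6] M. Groß, J.-P. W. Kappmeier, D. R. Schmidt, M. Schmidt, Approximating earliest arrival flows in arbitrary networks, in: *Algorithms – ESA 2012*, Springer, 2012.

[7] H. W. Hamacher, A. Kinscherff, An integer network flow problem with bridge capacities, Report in Wirtschaftsmathematik 163, TU Kaiserslautern, 2017.

[8] G. Hommel, Tests of the overall hypothesis for arbitrary dependence structures, *Biometrical Journal* 25 (1983) 423–430.

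[9] V. Melkonian, Flows in dynamic networks with aggregate arc capacities, *Information Processing Letters* 101 (2007) 30–35.

[10] E. Minieka, Maximal, lexicographic, and dynamic network flows, *Operations Research* 21 (1973) 517–527.

[11] V. Vovk, R. Wang, Combining p-values via averaging, *Biometrika* 107 (2020) 791–808; arXiv:1212.4966.
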